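# Unavoidable Multimodality in Generative Behavioral Cloning

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative policy that covers several separated action modes must either stretch its base space or produce invalid actions. At a single state, it can avoid both costs by collapsing onto one mode. We ask how far it can collapse at all states simultaneously, if it depends continuously on the state. For a task with $K$ interchangeable targets in sufficiently high dimension, every continuous weighting of the modes has a state at which more than half of them tie for the largest weight. We determine the size of this unavoidable tie for almost every $K$: it is $(K+K_2)/2$, where $K_2$ is the largest power of two dividing $K$. The same number determines the sharp worst-state trade-off between the Lipschitz constant of a generator and its probability of an invalid action.

## 1 Introduction

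Behavioral cloning fits a policy to expert demonstrations, which often contain several valid actions for one observation. Mazza et al. [1] model these alternatives as separated modes $C_1(s),\dots,C_K(s)$ that depend on the state $s$. They show that a Lipschitz generator representing several modes must put probability on invalid bridge regions between them. They also report a robot policy that collapses onto one mode and still succeeds in most trials. Soh and Lim [2] describe the same choice between invalid actions and dropped modes.

These bounds fix the state, whereas one network has to serve all states. Consider a bar that can be grasped at either end. A half-turn restores the observation and exchanges the ends, so a continuous preference between them passes through a tie. With more modes, the number of ties that can be forced is much less clear. How many of $K$ modes must a continuous policy retain?

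We call this number $\nu(K)$. Borsuk–Ulam theorems give $\nu(K)=K$ for prime powers [7, 8]. For other $K$, such arguments give lower bounds of the order of the largest prime power dividing $K$, which can be as small as about $\log K$. To our knowledge, the best upper bound was $K-1$ [9].

**Contribution.** We prove that $\nu(K)>K/2$ for every $K$; see Proposition 1. Proposition 2 gives an upper bound, and the two bounds agree outside a set of integers of density zero; see Corollary 1. We then show that $\nu(K)$ determines how strongly a policy can commit to one mode, and how much bridge mass collapse can save; see Corollaries 2 and 3.

**Structure of the paper.** Section 2 defines tasks and mode weightings. Section 3 states the results, and Section 4 gives examples. Known results, proofs, and related work are in the Appendices.

## 2 Background

**Multimodal tasks.** Fix $K\ge2$. A *$K$-mode task* consists of a compact metric state space $\mathcal S$ and, for each state, an unordered family of $K$ disjoint nonempty compact subsets of $\mathbb R^d$. Near every state, the modes can be numbered so that each $C_k(s)$ is continuous in the Hausdorff metric. A continuous global numbering need not exist.

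Our main example is the *frame task*. Its states are the unordered sets $\{a_1,\dots,a_K\}$ of orthonormal vectors in $\mathbb R^d$, and its modes are the points $a_k$. The policy sees $K$ targets and may reach any of them.

**Mode weightings.** A *scoring* assigns a real number to each mode of each state, continuously in every local numbering. A *weighting* is a nonnegative scoring whose values sum to one at each state.

**Definition 1.** The *unavoidable multimodality* $\nu(K)$ is the least $N$ such that every $K$-mode task has a weighting with at most $N$ nonzero weights at each state.

**Policies.** A policy is *continuous* if $s\mapsto\pi(\cdot\mid s)$ is weakly continuous. This includes every action-space generator $A=G(s,U)$ with $U\sim\mathcal N(0,I_d)$ and $G$ continuous. As in [1], a mode is *$\tau$-represented* if its probability exceeds $\tau$, and the *bridge mass* is
$$B_G(s)=\Pr\Big(G(s,U)\notin\bigcup_k C_k(s)\Big).$$

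## 3 Main Results

For a prime $p$, let $K_p$ be the largest power of $p$ dividing $K$. Put
$$q(K)=\max_p K_p,\qquad h(K)=\frac{K+K_2}{2}.$$

**The number of unavoidable modes.** The first result limits collapse for every $K$.

**Proposition 1 (Majority lower bound).** *For every $K\ge2$,*
$$\nu(K)\ \ge\ \max\big\{h(K),\ \min\{K,2q(K)\}\big\}.$$
*In particular, $\nu(K)>K/2$.*

The term involving $q(K)$ comes from a standard argument with one subgroup of prime-power order. The new term is $h(K)$. It comes from the prime two even when $K$ is odd. In that case every $2$-group of permutations fixes some mode, so no single such group obstructs collapse. The obstruction arises because the choices for different groups must fit together.

**Proposition 2 (Upper bound).** *For every $K\ge2$,*
$$\nu(K)\le\max\{h(K),\,3q(K)\}.$$

**Corollary 1 (Exact value).** *If $K/q(K)\le2$, then $\nu(K)=K$. If $K/q(K)\ge6$, then*
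$$\nu(K)=\frac{K+K_2}{2}.$$
*The second case covers all but $O(x/\log x)$ of the integers $K\le x$.*

**Consequences for policies.** The frame task realizes the worst case.

**Corollary 2 (Limit on commitment).** *There is $d_0(K)\ge K$ such that the following hold for the frame task with $d\ge d_0(K)$.*

1. *Every scoring has a state at which at least $\nu(K)$ modes share the largest score.*
2. *Every continuous policy has a state at which each mode has probability at most $1/\nu(K)$. The constant is optimal.*

Thus, for $\tau\ge2/K$, every continuous policy has a state with no $\tau$-represented mode. This holds for every architecture and training objective.

**Corollary 3 (Worst-state stretch–bridge trade-off).** *For the frame task with fixed $d\ge d_0(K)$, let $B^*(L)=\inf_G\sup_s B_G(s)$. The infimum is over continuous generators that are $L$-Lipschitz in the noise, with no coverage requirement. Then*
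$$\lim_{L\to\infty}L\,B^*(L)=\mathbb E\max_{1\le k\le\nu(K)}g_k,$$
*where the $g_k$ are independent standard Gaussians.*

The limit is $(1+o(1))\sqrt{2\log K}$ as $K\to\infty$. To leading order, this is also the cost of covering all $K$ modes equally. In the worst state, collapse therefore saves a vanishing fraction of the bridge mass.

## 4 Examples

Corollary 1 gives the following values.

| $K$ | 16 | 30 | 31 | 60 | 105 | 106 | 210 | 211 |
|---|---|---|---|---|---|---|---|---|
| $q(K)$ | 16 | 5 | 31 | 5 | 7 | 53 | 7 | 211 |
| $\nu(K)$ | 16 | 16 | 31 | 32 | 53 | 106 | 106 | 211 |

Adding one target can double the number of unavoidable modes. For $K=210$, the prime-power argument and [9] give only $14\le\nu(210)\le209$.

## 5 Conclusion

When modes can exchange places as the state varies, continuity alone limits mode collapse. A policy may have to retain a strict majority of the modes, and for almost every $K$ the exact number is $(K+K_2)/2$.

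**Limitations and future work.** The bounds can differ when $K/q(K)\in\{3,4,5\}$. We conjecture that Proposition 1 is exact there too. The results concern the worst state and do not estimate how often it is visited. The proofs give no explicit value of $d_0(K)$ and no efficient construction of an optimal weighting.

## Appendix A. Notation, Definitions, and Known Results

Write $\Sigma=S_K$. Let $X_N$ be the space of probability vectors in $\mathbb R^K$ with at most $N$ nonzero entries. It is simply connected for $N\ge3$. We triangulate it barycentrically, so fixed sets of subgroups are subcomplexes. The states of a task, together with a numbering of their modes, form a principal $\Sigma$-bundle $\mathcal E\to\mathcal S$. A weighting with at most $N$ modes is an equivariant map $\mathcal E\to X_N$.

For $P\le\Sigma$, write $X^P$ for the fixed set and $X^{hP}=\mathrm{Map}_P(E\Sigma,X)$ for the homotopy fixed points. The Bousfield–Kan $p$-completion is $X_p^\wedge$. Homotopy limits are taken in Kan complexes, where they preserve objectwise weak equivalences.

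The largest normal $p$-subgroup of a finite group $\Gamma$ is $O_p(\Gamma)$. A $p$-subgroup $P$ is *radical* if $P=O_p(N_\Gamma(P))$. A *radical chain* is a sequence $1=P_0\le P_1\le\dots\le P_k$ with the following properties. If $\Gamma_j$ is the common normalizer of $P_0,\dots,P_j$, then $P_j=O_p(\Gamma_j)$ for every $j\ge0$, and $P_k$ is Sylow in $\Gamma_k$. The *length* of a chain is its number of strict inclusions. A *base* of a permutation group is a set with trivial pointwise stabilizer.

We use the following published results.

**(F1) Generalized Sullivan conjecture** (Carlsson [14]; also Lannes and Miller). For a finite $p$-group $P$ and a finite $P$-complex $X$, the natural map $(X^P)_p^\wedge\to(X_p^\wedge)^{hP}$ is a weak equivalence.

**(F2) Completion** [13]. Completion preserves path components. It is a weak equivalence on spaces whose components are simple and have finite $p$-groups as homotopy groups. For a simply connected finite complex $X$, we have $\pi_i(X_p^\wedge)=\pi_i(X)\otimes\mathbb Z_p$, and $X$ is naturally the homotopy pullback of
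$$X_{\mathbb Q}\longrightarrow\Big(\prod_pX_p^\wedge\Big)_{\mathbb Q}\longleftarrow\prod_pX_p^\wedge .$$

**(F3) Obstruction theory** [15, 16]. Let $\mathcal O_p(\Gamma)$ be the category of orbits $\Gamma/P$, where $P$ is a $p$-subgroup. For a $\mathbb Z_{(p)}\Gamma$-module $M$, let $\Lambda^*(\Gamma;M)$ denote the higher limits of the functor equal to $M$ at $\Gamma/1$ and zero elsewhere.

A contravariant diagram $T$ on $\mathcal O_p(\Gamma)$ of simply connected $p$-complete spaces has nonempty homotopy limit if
$$\Lambda^{i+1}\big(N_\Gamma(P)/P;\ \pi_iT(\Gamma/P)\big)=0\quad\text{for all }P\text{ and all }i\ge2 .$$
If $H\trianglelefteq\Gamma$ acts trivially on $M$, then $\Lambda^*(\Gamma;M)$ vanishes when $p$ divides $|H|$, and equals $\Lambda^*(\Gamma/H;M)$ otherwise.

**(F4) Oliver's criterion** [17]. Let $M$ be a finite $\mathbb F_p\Gamma$-module with $\Lambda^k(\Gamma;M)\ne0$, where $k\ge1$. Then there is a radical chain $1<P_1<\dots<P_k$ such that $\sum_{g\in P_k}g$ acts nontrivially on $M$.

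**(F5) Hilton's theorem.** For a finite wedge of spheres of dimensions at least two, $\pi_i$ is generated by maps that factor through iterated Whitehead products of the sphere inclusions. A product of $l\ge1$ inclusions of dimensions $n_1,\dots,n_l$ contributes only when $i\ge1+\sum_a(n_a-1)$.

**(F6) Borel–Tits theorem.** A radical $p$-subgroup of a parabolic subgroup of $GL_c(\mathbb F_p)$ is the unipotent radical of a parabolic subgroup contained in it, and the latter is its normalizer.

**(F7) Gaussian multi-bubble theorem** [6]. For $K\le d+1$, partitions of Gaussian space $\mathbb R^d$ with mass vector $v$ have total interface area at least $I(v)$. The profile $I$ is continuous, symmetric, and concave, and is attained by simplicial clusters. At the uniform vector on $n$ cells, it equals $\mathbb E\max_{k\le n}g_k/\sqrt2$. The last value follows by Gaussian integration by parts on the cells $\{g_k=\max_jg_j\}$.

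## Appendix B. Proofs

### B.1 Reduction to Homotopy Fixed Points

**Lemma 1.** *The following are equivalent:*

- *(a) $N\ge\nu(K)$.*
- *(b) For every $d\ge K$, the frame task has a weighting with at most $N$ modes.*
- *(c) Every finite free $\Sigma$-complex maps equivariantly to $X_N$.*

*For $N\ge3$, they are also equivalent to $X_N^{h\Sigma}\ne\emptyset$.*

*Proof.* Clearly (a) implies (b). For the frame task, $\mathcal E$ is a Stiefel manifold and is $(d-K-1)$-connected. It receives an equivariant map from every free complex of dimension at most $d-K$, so (b) implies (c). Every principal bundle over a compact space is classified by a map into a finite skeleton of $B\Sigma$, so (c) implies (a).

A homotopy fixed point gives (c). Conversely, assume (c) and $N\ge3$. Each Postnikov stage of $X_N$ has a homotopy fixed point, since a map from a sufficiently high skeleton of $E\Sigma$ extends. There are finitely many homotopy classes at each stage, because the groups $H^i(\Sigma;\pi_iX_N)$ are finite for $i\ge2$. König's lemma gives a compatible sequence of classes, and hence a homotopy fixed point of $X_N$. ∎

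### B.2 Proof of Proposition 1

For $K=2,3$, the cyclic group of order $K$ acts freely on $X_{K-1}$. Dold's Borsuk–Ulam theorem excludes equivariant maps into this complex from sufficiently connected spaces. Thus $\nu(K)=K$.

For $K\ge4$, the claimed bound is at least four. Let $N\ge3$ be one less than that bound, and put $X=X_N$. Suppose that $X^{h\Sigma}$ contains a point. We derive a contradiction.

First suppose $N<\min\{K,2q\}$, where $q=q(K)$ is a power of $p$. Let $P$ be cyclic of order $q$, acting freely on $\{1,\dots,K\}$. By (F1), the homotopy fixed point determines a component of $X^P$ fixed by $N_\Sigma(P)$. But $X^P$ is either empty or consists of $K/q\ge2$ points permuted transitively by this normalizer. This is impossible.

It remains to treat $N<h(K)$. Put $m=K/K_2$ and $n=\lfloor N/K_2\rfloor$. Since $m$ is odd, $2n<m$.

**Step 1: a compatible family of rational chains.** A *forest* is a partition of $\{1,\dots,m\}$ in which each block is the leaf set of a perfect binary tree with unordered children. Write $\phi\le\psi$ if $\psi$ arises from $\phi$ by repeatedly joining two trees of equal size under a new root. Let $\mathcal F$ be this poset.

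Divide the $K$ modes into $m$ groups of size $K_2$, one for each leaf. Let $P_\phi\le\Sigma$ be generated by the cyclic shifts within the individual groups and the automorphisms of the individual trees of $\phi$. This is a $2$-group, and it increases with $\phi$. Its fixed set $Y_\phi=X^{P_\phi}$ is the order complex of the nonempty unions of trees of $\phi$ with at most $n$ leaves in total.

The homotopy fixed point restricts to a compatible family in the spaces $(X_2^\wedge)^{hP_\phi}$. By (F1),
$$\operatorname*{holim}_{\phi\in\mathcal F^{\rm op}}(Y_\phi)_2^\wedge\ne\emptyset .$$

Fix $b\ge1$. Let $AY$ be the simplicial set of formal $\mathbb Z/2^b$-linear combinations of simplices of $Y$ whose coefficients sum to one. By (F2), the second arrow in
$$(Y_\phi)_2^\wedge\longrightarrow(AY_\phi)_2^\wedge\longleftarrow AY_\phi$$
is a weak equivalence. Hence $\operatorname{holim}AY_\phi$ is nonempty.

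A point of this homotopy limit is a compatible family of maps from the nerves of the posets $\mathcal F_{\ge\phi}$ to $AY_\phi$. It gives an augmentation-preserving chain map modulo $2^b$ such that

$$\text{the simplex }\phi_0<\dots<\phi_k\text{ is sent to a $k$-chain in }Y_{\phi_0}.\tag{1}$$

The existence of such a chain map is a finite system of linear equations with integer coefficients. The system is solvable modulo every $2^b$. By Smith normal form, it is solvable over $\mathbb Q$. Averaging makes a rational solution $S_m$-equivariant.

For $A\subseteq\{1,\dots,m\}$, let $\beta_A\in\mathbb Q^m$ be the uniform probability vector on $A$. Compose our chain map with
$$[A_0\subset\dots\subset A_k]\longmapsto\beta_{A_0}\wedge\dots\wedge\beta_{A_k}.$$
The boundary $\partial$ on the exterior algebra is contraction with the coordinate sum.

Let $e_1,\dots,e_k$ be disjoint pairs of trees of $\phi$, each pair consisting of two trees of equal size. Joining subsets of these pairs gives a cube in $\mathcal F$. Let $z(\phi;e_1,\dots,e_k)$ be the image of its oriented triangulation. It is alternating in the $e_i$, and
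$$\partial z(\phi;e_1,\dots,e_k)=\sum_i(-1)^{i-1}\big[z(\phi e_i;\widehat e_i)-z(\phi;\widehat e_i)\big],\qquad \partial z(\phi)=1.\tag{2}$$
Here $\phi e_i$ is obtained by joining $e_i$, and $\widehat e_i$ is the list with $e_i$ omitted. By (1), $z(\phi;e_1,\dots,e_k)$ is a combination of wedges $\beta_{T_0}\wedge\dots\wedge\beta_{T_k}$ of trees of $\phi$ with total size at most $n$.

**Step 2: the dual complex.** For a tree $T$, let $\xi_T$ be the functional that sums the coordinates in $T$. Consider expressions
$$(\phi;\ \xi_{T_1}\cdots\xi_{T_r}\,e_1\cdots e_k),$$
where the $T_i$ are trees of $\phi$, the $e_i$ are pairs as above, and all displayed symbols anticommute. We call the $T_i$ *marked*. The expression has *size* $m$, *degree* $r-k$, and *weight* $\sum_i|T_i|$. Let $\mathcal A_m$ be the space of $S_m$-coinvariants of the rational span of these expressions.

Define $\delta=\delta'+\delta''$. The operator $\delta'$ multiplies on the left by $\sum_T\xi_T$. The operator $\delta''$ is $(-1)^r$ times the cubical boundary in (2). When a pair $\{T,T'\}$ is joined, each of $\xi_T$ and $\xi_{T'}$ is replaced by $\frac12\xi_{T\cup T'}$. This is their restriction to vectors constant on the new tree.

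Allow all sizes $m$. Disjoint union makes $\mathcal A=\bigoplus_m\mathcal A_m$ a graded-commutative algebra, and $\delta$ is a derivation. Every expression decomposes into unpaired trees and pairs. A pair with both trees marked vanishes, because exchanging the trees changes its sign. Consequently, $\mathcal A$ is free on the following generators, for $j\ge0$.

| Generator | Meaning | Size | Degree | Weight |
|---|---|---|---|---|
| $u_j$ | unmarked tree | $2^j$ | $0$ | $0$ |
| $v_j$ | marked tree | $2^j$ | $1$ | $2^j$ |
| $x_j$ | unmarked pair | $2^{j+1}$ | $-1$ | $0$ |
| $y_j$ | pair $\{T,T'\}$ with factor $\xi_T+\xi_{T'}$ | $2^{j+1}$ | $0$ | $2^j$ |

The definitions give
$$\delta u_j=v_j,\qquad\delta v_j=0,\qquad\delta x_j=y_j+u_{j+1}-u_j^2,\qquad\delta y_j=2u_jv_j-v_{j+1}.$$
Thus $\delta^2=0$, and $\delta$ never lowers weight. Let $\mathcal Q$ be the part of $\mathcal A_m$ of positive weight, modulo the part of weight greater than $n$.

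Evaluating the marks on $z(\phi;e_1,\dots,e_k)$ defines a functional $Z$ on the degree-one part of $\mathcal A_m$. It is well defined by equivariance, and it vanishes in weights greater than $n$.

For a degree-zero expression $a$ with $k\ge1$ pairs, (2) says that $Z(\delta'a)=(-1)^kZ(\delta''a)$. Multiply $Z$ by suitable signs depending on the number of pairs, leaving it unchanged when there are none. We obtain $Z(\delta a)=0$ for every degree-zero $a$ of positive weight. On the other hand, the second identity in (2) gives
$$Z\big(\delta(u_0^m)\big)=1 .$$
Therefore $\delta(u_0^m)$ represents a nonzero cohomology class of $\mathcal Q$.

**Step 3: the dual complex is acyclic.** Filter $\mathcal Q$ by weight. The differential on the graded pieces is
$$x_j\mapsto u_{j+1}-u_j^2,\qquad y_j\mapsto2u_jv_j,\qquad u_j,v_j\mapsto0 .$$
The polynomials $u_{j+1}-u_j^2$ form a regular sequence. Hence setting $x_j=0$ and $u_j=u^{2^j}$ is a quasi-isomorphism. Indeed, after filtering by the number of $v$'s, it is the Koszul resolution tensored with the remaining variables.

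Fix a weight $1\le\omega\le n$. A monomial of weight $\omega$ in the $y_j$ and $v_j$ has size at most $2\omega<m$. It therefore occurs exactly once in size $m$, multiplied by the appropriate power of $u$.

Setting $u=1$ identifies this piece with the weight-$\omega$ part of the polynomial de Rham complex in the variables $y_j$, where $dy_j=2v_j$. By the polynomial Poincaré lemma, it is exact. Thus $\mathcal Q$ is acyclic, contradicting Step 2. ∎

### B.3 Radical Chains in Symmetric Groups

The upper bound needs the following estimate.

**Lemma 2.** *Let $\Omega$ be a nonempty finite set. Consider a radical chain of length $\lambda$ in $\operatorname{Sym}(\Omega)$, and let $D$ be a base of its last term. Then*
$$\lambda\le|D|,\qquad\lambda\le|\Omega|/p .$$
*For $p=2$, the second inequality is strict.*

*Proof.* We repeatedly use the following fact.

**(R)** If $P$ is radical in $\Gamma$, and a $p$-subgroup $P'\ge P$ of $\Gamma$ is normalized by $N_\Gamma(P)$, then $P'=P$.

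Indeed, $N_{P'}(P)$ is a normal $p$-subgroup of $N_\Gamma(P)$, so it equals $P$. Proper subgroups of $p$-groups are smaller than their normalizers, which proves (R). In particular, a radical subgroup of a direct product is the product of its projections. Radical chains therefore split over direct products.

**A property preserved by restriction.** For a $P_j$-invariant set $O$, write $P_i^O$ for the restriction of $P_i$, where $i\le j$. Let $\Gamma_j(O)$ be the common normalizer of these restrictions in $\operatorname{Sym}(O)$. Consider chains of $p$-groups starting at $P_0=1$, each normal in the later terms. Call such a chain *tight* if:

- for each $j$, we have $P_j=\prod_OO_p(\Gamma_j(O))$, with the product over the orbits of $P_j$;
- for each orbit $O$ of $P_k$, the group $P_k^O$ is Sylow in $\Gamma_k(O)$.

Every radical chain is tight. Inductively, the product of the restrictions of $P_j$ to its orbits normalizes all earlier terms. It is also normalized by $\Gamma_j$, so it equals $P_j$ by (R). The group $\prod_O\Gamma_j(O)$ is then normal in $\Gamma_j$ and contains $P_j$, which gives both conditions.

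We prove the two weak inequalities for tight chains, by induction on $|\Omega|$. We also show that, for $p=2$ and transitive $P_k$, equality in the second requires $|\Omega|\in\{2,4\}$.

If $P_k$ is intransitive, restrict the chain to its orbits. Each restriction is tight, and the part of $D$ in that orbit is a base. Every strict inclusion remains strict on some orbit, so the inequalities follow by summation. The case $|\Omega|=1$ is trivial. Otherwise, let $P_j$ be the first transitive term.

**The affine case.** Suppose $P_{j-1}=1$, and let $V$ be the subgroup of central elements of $P_j$ of order dividing $p$. If $V$ is transitive, it is regular and self-centralizing. Then $P_j=V\cong\mathbb F_p^c$ and $\Gamma_j=AGL_c(\mathbb F_p)$.

By (F6), there are at most $c-1$ further strict inclusions. Hence $\lambda\le c\le p^{c-1}$. For $p=2$, equality requires $c\le2$.

The last term is Sylow in $AGL_c(\mathbb F_p)$. For some $e\ne0$, it contains all maps $x\mapsto x+f(x)e$, where $f$ is affine and constant along $e$. These $f$ form a space of dimension $c$, and fixing a point imposes one linear condition. Therefore $|D|\ge c\ge\lambda$.

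**The imprimitive case.** In all remaining cases there are $n\ge2$ blocks of equal size greater than one. They are the orbits of $P_{j-1}$ if that group is nontrivial, and the orbits of $V$ otherwise. Choose one block $B$, and put $H=\Gamma_{j-1}(B)$. The group $P_j$ is radical in $H\wr S_n$, and its normalizer there is $\Gamma_j$.

For each block, consider the group induced on it by its stabilizer in $P_j$. The product of these groups is normalized by $\Gamma_j$. By (R), it lies in $P_j$. Identifying the blocks by elements of $P_j$, we obtain
$$P_j=R\wr A,$$
where $R\le H$ and $A\le S_n$ are transitive.

An element $(h_1,\dots,h_n)\sigma$ normalizes this group exactly when $\sigma$ normalizes $A$ and the $h_a$ lie in a single coset of $R$ in $N_H(R)$. Thus
$$\Gamma_j/R^n\cong N_H(R)/R\times N_{S_n}(A).$$
By the splitting property, the later terms have the form $P_i/R^n=(R_i/R)\times A_i$. We obtain two tight chains:
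$$1,P_1^B,\dots,P_{j-1}^B,R,R_{j+1},\dots,R_k\qquad\text{and}\qquad1,A,A_{j+1},\dots,A_k .$$
Their lengths satisfy $\lambda\le\lambda_B+\lambda_A$. By induction,
$$\lambda\le\frac{|B|+n}{p}\le\frac{|B|n}{p},$$
and equality requires $|B|=n=2$.

The base $D$ meets every block, since $R^n\le P_k$. Apply an element of $R^n$ so that its $n$ parts, viewed as subsets of $B$, share a point. Their union has at most $|D|-n+1$ points. It is a base for $R_k$, because $P_k$ contains the diagonal copy of $R_k$. Hence $\lambda_B\le|D|-n+1$. Since $\lambda_A\le n/p\le n-1$, we get $\lambda\le|D|$.

**Strictness.** Suppose a radical chain has $p=2$ and $\lambda=|\Omega|/2$. Equality in the orbit decomposition forces every orbit of $P_k$ to have size two or four. It also forces each strict step to change exactly one orbit.

Let $O$ be the last of these orbits to be moved, and suppose it is first moved by $P_j$. A nontrivial normal subgroup of a transitive group has no fixed point. Hence the fixed set of $P_{j-1}$ is exactly $O$, and $\operatorname{Sym}(O)\trianglelefteq\Gamma_{j-1}$. It follows that
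$$1\ne O_2(\operatorname{Sym}(O))\le O_2(\Gamma_{j-1})=P_{j-1},$$
although $P_{j-1}$ fixes $O$ pointwise. This is a contradiction. ∎

### B.4 Proof of Proposition 2

Put $N=\max\{h(K),3q(K)\}$. We may assume $N<K$. Write $X=X_N$.

It suffices to prove that $(X_p^\wedge)^{h\Sigma}\ne\emptyset$ for every prime $p$. To see this, take homotopy fixed points in the pullback (F2). The two rational terms give nonempty connected spaces, because positive-degree cohomology of a finite group with coefficients in a rational vector space vanishes. The pullback is then nonempty, and Lemma 1 applies.

Fix $p$. For a $p$-subgroup $P\le\Sigma$, let $\Omega$ be the set of its orbits on $\{1,\dots,K\}$ of size at most $K_p$. This set is nonempty, since $pK_p\nmid K$. Let $T_P\subseteq X^P$ consist of the vectors supported on these orbits.

If $P\le P'$, then $T_{P'}\subseteq T_P$. These spaces therefore form a contravariant diagram on $\mathcal O_p(\Sigma)$, with $T_1=X$. A point of $\operatorname{holim}(T_P)_p^\wedge$ restricts to a point of $(X_p^\wedge)^{h\Sigma}$. We verify the hypotheses of (F3).

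**Step 1: the homotopy groups.** Give each orbit its cardinality as a weight $w$. Then $T_P$ is the simplicial complex on $\Omega$ whose faces have total weight at most $N$. Choose a vertex $o$ of minimum weight.

The faces outside the closed star of $o$ are the sets $F\not\ni o$ with
$$w(F)\le N<w(F)+w(o).\tag{3}$$
Their boundaries lie in that star. Thus $T_P$ is homotopy equivalent to the wedge of the spheres $\partial(F\cup\{o\})$, which have dimensions $|F|-1$.

Every weight is a multiple of $w(o)$, as is $3K_p\le N$. By (3), $w(F)\ge3K_p$, so $|F|\ge3$. Hence $T_P$ is simply connected.

By (F5), $\pi_iT_P$ is generated by classes carried by vertex sets
$$D=\{o\}\cup F_1\cup\dots\cup F_l,\qquad\text{where }\ 1+\sum_a|F_a|\le i+2l.\tag{4}$$
Each such class is fixed by every weight-preserving permutation that fixes $D$ pointwise.

**Step 2: the acting group.** Let $J\le\Sigma$ consist of the permutations preserving each orbit in $\Omega$. The group $N_J(P)/P$ acts trivially on $T_P$. If its order is divisible by $p$, all obstruction groups at $P$ vanish by (F3).

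Otherwise $P$ is Sylow in $J$. The Frattini argument shows that $N_\Sigma(P)$ induces the full group
$$W=\prod_j\operatorname{Sym}(\Omega_j),$$
where $\Omega_j$ is the set of orbits of size $p^j$. By (F3), it remains to prove
$$\Lambda^{i+1}(W;\pi_iT_P\otimes\mathbb Z_p)=0\qquad(i\ge2).$$

Put $M=\pi_iT_P$. It suffices to prove this vanishing for the finite modules $p^bM/p^{b+1}M$. Exact sequences then give it for $M/p^bM$. The inverse limit gives it for $M\otimes\mathbb Z_p$, since all the finite-level cochain groups are finite.

**Step 3: counting.** Suppose the vanishing fails for $p^bM/p^{b+1}M$, which is a quotient of $M$. By (F4), there is a radical chain of length $i+1$ in $W$ whose last group $Q$ has a nonzero norm $\sum_{g\in Q}g$ on this module.

The norm is nonzero on the image of one of the generators in (4). The corresponding set $D$ is a base for $Q$. Otherwise a nontrivial subgroup of $Q$ would fix the generator, making its norm zero modulo $p$.

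Split the chain over the factors of $W$, and let $\lambda_j$ be the resulting lengths. Put $\epsilon=1$ if $p=2$, and $\epsilon=0$ otherwise. Lemma 2 gives, for every nonempty $\Omega_j$,
$$\lambda_j\le|D\cap\Omega_j|,\qquad p\lambda_j\le|\Omega_j|-\epsilon.$$
Moreover, $\sum_j\lambda_j\ge i+1$.

List $o$ and the elements of $F_1,\dots,F_l$, keeping repetitions. By (3) and $w(F_a)\ge3K_p$, the total weight of this list is greater than
$$N+2K_p(l-1).\tag{5}$$

Remove $\lambda_j$ entries belonging to $\Omega_j$, for each $j$. By (4), at most $2l-1$ entries remain. If $\mu\le K_p$ is the largest weight in $\Omega$, the removed entries weigh at most $(K-\epsilon\mu)/p$. The total weight is therefore at most
$$\frac{K-\epsilon\mu}{p}+(2l-1)\mu\ \le\ \frac Kp+\Big(1-\frac\epsilon p\Big)K_p+2K_p(l-1).$$

For $p=2$, the first two terms on the right sum to $h(K)\le N$. For odd $p$, they sum to at most $2N/3+N/3=N$. Both cases contradict (5). All obstruction groups vanish, which completes the proof. ∎

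### B.5 Consequences for Policies

**Proof of Corollary 1.** If $K/q(K)\le2$, combine Proposition 1 with $\nu(K)\le K$. If $K/q(K)\ge6$, then $3q(K)\le K/2<h(K)$, so the two propositions agree. Every integer outside the second case is a prime power times an integer at most five. There are $O(x/\log x)$ such integers up to $x$. ∎

**Proof of Corollary 2.** Write $\nu=\nu(K)$. By Lemma 1, some frame task has no weighting with at most $\nu-1$ modes. The same holds in every larger dimension, by restriction. This defines $d_0(K)$.

Given a scoring $c$, let $c_{(\nu)}(s)$ be its $\nu$-th largest value. If the largest value always exceeded it, normalizing $(c_k-c_{(\nu)})_+$ would give a weighting with at most $\nu-1$ modes. This proves the first assertion.

For a continuous policy, use
$$c_k(s)=\mathbb E_{A\sim\pi(\cdot\mid s)}\big(1-\sqrt2\,\|A-a_k\|\big)_+.\tag{6}$$
These scores are continuous, sum to at most one, and dominate the mode probabilities. At the state given by the first assertion, all of them are at most $1/\nu$.

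Conversely, take a weighting $x$ with at most $\nu$ modes. The continuous policy $\sum_kx_k(s)\delta_{a_k}$ gives some mode probability at least $1/\nu$ at every state. ∎

**Proof of Corollary 3.** Put $M_\nu=\mathbb E\max_{k\le\nu}g_k$.

*Upper bound.* Take a weighting $x$ with at most $\nu$ modes, and let $\Pi$ be Euclidean projection onto the probability simplex. Define
$$G(s,u)=\sum_k\Big[\Pi\Big(\big(L(\langle u,a_j\rangle+\log x_j(s))\big)_j\Big)\Big]_k\,a_k,$$
omitting coordinates with $x_j(s)=0$. The projection ignores coordinates sufficiently far below the maximum, so $G$ is continuous. It does not depend on the numbering of the modes, and it is $L$-Lipschitz in $u$.

Write $g_k=\langle U,a_k\rangle$. The output is a mode exactly when the largest of the numbers $g_k+\log x_k$ exceeds all the others by at least $1/L$. Put $t_k=\log x_k-\max_{j\ne k}(g_j+\log x_j)$. With $\Phi$ and $\varphi$ the Gaussian distribution function and density,
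$$B_G(s)=\sum_{k:x_k>0}\mathbb E\big[\Phi(t_k)-\Phi(t_k-1/L)\big]\le\frac1L\sum_{k:x_k>0}\mathbb E\varphi(t_k)+\frac\nu{L^2}.$$
Since $\mathbb E\varphi(t_k)=\mathbb E[g_k\mathbf 1_{\{k\text{ wins}\}}]$, the sum is at most $M_\nu$. Thus $\limsup LB^*(L)\le M_\nu$.

*Lower bound.* Take a sequence of generators with $L\to\infty$ and $L\sup_sB_G(s)$ bounded. For each, choose a state at which all scores (6) are at most $1/\nu$, and put
$$f_k(u)=\big(1-\sqrt2\,\|G(s,u)-a_k\|\big)_+.$$
The sets $\{0<f_k<1\}$ are disjoint and lie in the bridge region. Each gradient $\nabla f_k$ vanishes almost everywhere outside the corresponding set. Therefore
$$\sum_k\mathbb E\|\nabla f_k\|\le\sqrt2\,L\,B_G(s).$$

Pass to a subsequence on which $LB_G(s)$ converges to its lower limit. The bridge mass tends to zero. By compactness in $BV$, along a further subsequence the $f_k$ converge to the indicators of a partition. Its mass vector $v$ has entries at most $1/\nu$. By lower semicontinuity, its total interface area, which is half the sum of the perimeters, is at most $\lim LB_G(s)/\sqrt2$.

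Such a vector $v$ is a convex combination of uniform vectors on $\nu$-element sets. By (F7), the interface area is at least $I(v)\ge M_\nu/\sqrt2$. Hence $\liminf LB^*(L)\ge M_\nu$. ∎

## Appendix C. Related Work

Single-state bounds for Lipschitz generators appear in [1–5]. Issenhuth et al. [5] introduced the use of the Milman–Neeman theorem for generators that cover all modes equally, and the single-state part of Corollary 3 follows that idea. Our addition is to identify the number of modes that continuity forces when coverage is not required. Dym et al. [12] study related continuity obstructions for canonicalization and use weighted choices to overcome them.

Continuous probabilistic choices with small support were introduced as topological invariants in [10, 11]. In that language, $\nu(K)-1$ is the largest analog, or distributional, sectional category of a $K$-sheeted covering over a compact space. Knudsen and Weinberger [10] treat regular coverings, where the required support is within a constant factor of the largest Sylow order. Their analysis contains the mechanism behind our term $2q(K)$. Proposition 1 shows that general coverings can require far more. Avvakumov and Kudrya [9] construct equivariant maps that avoid a tie among all $K$ coordinates whenever $K$ is neither a prime power nor twice one. Propositions 1 and 2 determine, for almost every $K$, how small the ties can be made.

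The combination of Sullivan's conjecture, higher limits, and the arithmetic square follows Jackowski, McClure, and Oliver [16]. The wreath-product analysis in Lemma 2 follows the structure theory of [18, 19]. The forest cubes resemble the Stein–Farley complexes used for Thompson's groups. To our knowledge, the rational obstruction of Section B.2, the base estimate in Lemma 2, and the resulting value of $\nu(K)$ are new.
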